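# Coupling Times for Lattice Spin Systems: The Exact Range of Exponents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identity couplings of the single-site Glauber dynamics for nearest-neighbor spin systems on $\mathbb Z^d$. Coupling time is measured in sweeps (steps per site), in the worst case over all regions of at most $n$ sites and all boundary configurations. Dyer, Sinclair, Vigoda and Weitz proved that if this time is $o(n^{1/d}/\log n)$, then it is $O(\log n)$. We show that the exponent $1/d$ cannot be raised in any dimension $d\ge2$, even for translation-invariant couplings. More precisely, the finite growth exponents of identity couplings are exactly $0$ and the real numbers $\theta\ge1/d$. Each such $\theta$ is attained to within any $\varepsilon>0$ by a translation-invariant coupling, with a number of spins depending on $d$, $\theta$ and $\varepsilon$. The examples are specially designed couplings for systems of independent spins. We also show that the logarithm can be removed from the threshold.

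## 1 Introduction

A standard way to prove that the Glauber dynamics of a spin system mixes rapidly is to run two copies together and wait until they agree. In an *identity coupling* the copies always update the same site, and they choose the same spin whenever they see the same neighboring spins.

On $\mathbb Z^d$, a moderately good bound for such a coupling improves itself. Dyer, Sinclair, Vigoda and Weitz [4, Theorem 5.2] showed that a coupling time of $o(n^{1+1/d}/\log n)$ steps, uniformly over regions and boundary configurations, implies a coupling time of $O(n\log n)$ steps. Their theorem holds for every spin system and every identity coupling. It is the last step in their proof that strong spatial mixing implies optimal temporal mixing for monotone systems. Arguments of this kind go back to Holley [8] and Aizenman and Holley [1], and the version in [4] builds on Martinelli [13].

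The threshold corresponds to about $L$ sweeps in a box of side $L$, and there are reasons to expect $L^2$ instead. For spectral gaps of frustration-free Hamiltonians, a class that includes the generators of reversible local dynamics, the corresponding threshold has been raised from $L$ to essentially $L^2$ [2, 6, 12]. See [14] for the Glauber dynamics of the Ising model.

The simplest examples point the same way. Take independent uniform bits, and couple the copies by setting the updated bit to the sum modulo 2 of a neighboring bit and a shared random bit. Disagreements then evolve as a voter model [9]. If the neighbor is chosen uniformly, a box needs at least order $n^{2/d}$ sweeps. If it is always the left neighbor, boxes couple in order $n^{1/d}$ sweeps, but a segment needs order $n$. An example matching the threshold for $d\ge2$ must carry a disagreement across some large regions, yet lose it quickly in *every* region of small volume, whatever the shape and the boundary configuration.

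We construct such examples. For every $d\ge2$ the exponent $1/d$ is best possible, even among translation-invariant couplings, and there is no further gap in the range of exponents above it. We know of no earlier result on the sharpness of this exponent for $d\ge2$.

In our couplings the history of a disagreement is traced by a random walker that leaves every set of $n$ sites in about $n^{1/d}$ steps. To do so it chooses among many parallel routes at every scale, as in the substitution graphs of Laakso [11]. A translation-invariant walker has to read this hierarchy from the boundary configuration, which may be arbitrary, so it must verify what it reads. For this we use self-simulation, following Gács [5] and Durand, Romashchenko and Shen [3]. The closest construction we know is that of Kari [10], whose directed tiles force every infinite valid path to cover arbitrarily large squares. Our walker has no time to cover a square. At each scale it verifies only a bounded number of wires, and it tests the volume of the region by sampling one random line.

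The scope of the examples should be kept in mind. That the spread of disagreements depends on the coupling is well known [7], and our spin systems also have fast couplings. The results determine what can be deduced from a polynomial bound on the coupling time of a given coupling. They are not lower bounds on mixing times.

Section 2 gives definitions and states the results, and Sect. 3 collects tools. Section 4 converts walkers into couplings. Section 5 contains the main construction, and Sect. 6 derives the examples from it. Section 7 removes the logarithm from the threshold.

## 2 Definitions and statements of results

### 2.1 Spin systems and identity couplings

We work in the setting of [4]. A spin system on $\mathbb Z^d$ consists of a finite set of at least two spins, a symmetric nearest-neighbor pair potential and a self potential. A finite set $\Psi\subset\mathbb Z^d$ and a configuration $\tau$ on its outer boundary $\partial\Psi$ determine a Gibbs distribution $\mu_\Psi^\tau$. A step of the Glauber dynamics picks $v\in\Psi$ uniformly and resamples its spin from $\mu^\eta_{\{v\}}$, where $\eta$ is the current configuration on the neighbors of $v$. We call the system *free* if both potentials vanish, so that every $\mu^\eta_{\{v\}}$ is uniform.

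An *identity coupling* specifies, for each site $v$, a joint distribution $\gamma_v$ of spins $(s_\eta)_\eta$ in which $s_\eta$ has law $\mu^\eta_{\{v\}}$. All copies update the same site $v$ using one sample from $\gamma_v$, and a copy that sees $\eta$ takes the spin $s_\eta$. The coupling is *translation invariant* if the $\gamma_v$ are translates of one another.

### 2.2 Coupling times

The *coupling time* $T=T(\Psi,\tau)$ is the least $t$ such that $\Pr(X_t\ne Y_t)\le1/e$ for all initial configurations $X_0,Y_0$. Copies that agree continue to agree, so
$$\Pr(X_{jT}\ne Y_{jT})\le e^{-j}\qquad(j=0,1,2,\dots).\tag{1}$$

**Definition 2.1.** *The* worst-case number of sweeps *of an identity coupling is*
$$S(n)=\sup\{T(\Psi,\tau)/|\Psi| \;:\; 1\le|\Psi|\le n,\ \tau\text{ arbitrary}\}.$$
*The coupling has* exponent $\theta$ *if* $S(n)=n^{\theta+o(1)}$.

As in [4], the coupling has *optimal mixing* if there are constants $b,c>0$ such that $\Pr(X_{k|\Psi|}\ne Y_{k|\Psi|})\le b|\Psi|e^{-ck}$ for all $\Psi,\tau,X_0,Y_0$ and all positive integers $k$. This implies $S(n)=O(\log n)$. Theorem 5.2 of [4] says that optimal mixing follows if, for one sufficiently large $n_0$,
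$$S(n_0)\le\frac{1}{8(2d-1)e^2}\cdot\frac{n_0^{1/d}}{\log n_0}.$$

### 2.3 Results

Our main result, taken with $\theta=1/d$, shows that the exponent in this criterion cannot be increased.

**Theorem 2.2.** *Let $d\ge2$, $\theta\ge1/d$ and $\varepsilon>0$. There is a free spin system on $\mathbb Z^d$ with a translation-invariant identity coupling such that $n^{\theta-\varepsilon}\le S(n)\le n^{\theta+\varepsilon}$ for all large $n$.*

Free systems are monotone and have strong spatial mixing, so neither assumption on the system would permit a larger exponent. If $\gamma_v$ may depend on $v$, as it may in [4], we can prescribe the exponent exactly.

**Theorem 2.3.** *For each $d\ge2$ there is a free spin system on $\mathbb Z^d$ which has, for every real $\theta\ge1/d$, an identity coupling with $|\log S(n)-\theta\log n|=O(\sqrt{\log n})$.*

The logarithm in the criterion, on the other hand, is unnecessary.

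**Theorem 2.4.** *For each $d\ge1$ there are constants $c_d>0$ and $n_d$ with the following property. If an identity coupling for a spin system on $\mathbb Z^d$ satisfies $S(n_0)\le c_dn_0^{1/d}$ for some $n_0\ge n_d$, then it has optimal mixing.*

In a free system, giving all copies the same new spin yields exponent $0$. Theorems 2.3 and 2.4 therefore give the following classification.

**Corollary 2.5.** *For $d\ge2$, the set of finite exponents of identity couplings on $\mathbb Z^d$ is $\{0\}\cup[1/d,\infty)$.*

## 3 Preliminaries

### 3.1 Propagation of Disagreements

The following special case of [4, Lemma 3.1 and the remark after it] is needed only in Sect. 7.

**Lemma 3.1.** *Let $|\Psi|=n$ and $A,B\subseteq\Psi$, and let $k$ be a positive integer with $\mathrm{dist}(A,B)\ge(2d-1)e^2k$. If two copies joined by an identity coupling agree initially outside $A$, then they differ on $B$ at time $kn$ with probability at most $4|B|e^{-\mathrm{dist}(A,B)}$. This also holds if one copy never updates the sites of $A$.*

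### 3.2 Walkers

From here until the end of Sect. 6 we assume $d\ge2$. Put
$$K=30d,\qquad \mathcal U=\{u\in\mathbb Z^d:0<\|u\|_\infty\le2K\},$$
and let $\mathcal U^+$ contain exactly one vector from each pair $\pm u$ in $\mathcal U$. A *link* is an unordered pair $\{x,x+u\}$ with $u\in\mathcal U$.

A *walker* $\mathcal W$ consists of a finite set $\Sigma$ of colors and, for each $x\in\mathbb Z^d$, a map $D_x$ from $\Sigma^{\mathcal U}$ to the subsets of $\mathcal U$ of size at most two. Given a coloring $\lambda$ of the links, it runs as follows. At $x$ it applies $D_x$ to the colors $(\lambda\{x,x+u\})_{u\in\mathcal U}$, obtaining its *move set*. If this set is empty, it stops. Otherwise it moves by an element of the set, tossing a fair coin if there are two. The walker is *homogeneous* if $D_x$ does not depend on $x$, and *blind* if $|\Sigma|=1$.

The *lifetime in $A$* of a run $x_0,x_1,\dots$ is the number of indices $t\ge0$ for which $x_0,\dots,x_t$ exist and lie in $A$. For real $n\ge0$, let $\ell_{\mathcal W}(n)$ be the supremum of the expected lifetime over all $\lambda$, all $x_0$ and all $A$ with $|A|\le n$. This function is nondecreasing, vanishes for $n<1$, and satisfies $\ell_{\mathcal W}(1)\ge1$.

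**Lemma 3.2.** *Fix $\mathcal W$, $\lambda$, $A$ and $\delta>0$, and consider a random sequence of sites with two properties.*

- *From a site in $A$, it either ends or continues as $\mathcal W$ would, using a coin that is fair given the past.*
- *From a site outside $A$, it ends with conditional probability at least $\delta$, and otherwise continues arbitrarily.*

*Then its expected number of terms is at most $(\ell_{\mathcal W}(|A|)+1)/\delta$.*

**Proof:** Cut the sequence after each term outside $A$. The expected number of pieces is at most $1/\delta$. Each piece has at most one term outside $A$. Its other terms form an initial segment of a run of $\mathcal W$ inside $A$, so their conditional expected number is at most $\ell_{\mathcal W}(|A|)$. ■

## 4 From Walkers to Couplings

**Lemma 4.1.** *For every walker $\mathcal W$ there are a free spin system, an identity coupling and a constant $C$ such that*
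$$\tfrac12\,\ell_{\mathcal W}(n/C)\le S(n)\le C\,(\ell_{\mathcal W}(n)+1)\log(2n)\qquad(n\ge1).$$
*The number of spins depends only on $d$ and $|\Sigma|$. If $\mathcal W$ is homogeneous, the coupling is translation invariant.*

**Proof:** We arrange that a disagreement, followed backward in time, moves like the walker, with the colors supplied by the boundary configuration. This is a form of voter-model duality [9]. One complication is that a site cannot tell which of its neighbors belong to the boundary.

*The automaton.* We first replace $\mathcal W$ by a finite automaton with nearest-neighbor steps. It reads *marks* in $\Sigma\cup\{\bot\}$ that are written on sites.

Enumerate $\mathcal U^+=\{u_1,\dots,u_{L-1}\}$. The *stores* of a site $v$ are
$$s(v,u_i)=v+ie_1+e_2,\qquad s(v,-u_i)=s(v-Lu_i,u_i).$$
Thus $s(v,u)=s(v+Lu,-u)$ for all $u\in\mathcal U$. The *grid* of $v$ is the set of sites $z$ such that at most one coordinate of $z-v$ is not divisible by $L$. Each store $s(v,u)$ lies off this grid, while $s(v,u)-e_2$ lies on it.

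The automaton works in *rounds*. A round with *base* $v$ proceeds as follows.

1. Follow a closed path in the grid, fixed relative to $v$, through all the sites $s(v,u)-e_2$. Read the marks of the stores, and halt on reading $\bot$.
2. Apply $D_{\lfloor v/L\rfloor}$ to the colors read, where the floor is taken coordinatewise. Halt if the move set is empty, and otherwise choose $u$ from it.
3. Follow a grid path, fixed relative to $v$, to the next base $v+Lu$.

The state records the stage of the round, the colors read, and $u$ once it is chosen. The state set $Q$ depends only on $d$ and $\Sigma$, and the site and state together determine the base. A *transition* from $(z,\alpha)\in\mathbb Z^d\times Q$ uses the marks adjacent to $z$ and a fair coin. It either halts or leads to a pair $(z',\alpha')$ with $z'$ adjacent to $z$.

*The coupling.* A spin consists of a mark and a vector of bits indexed by $Q$. To update $z$, draw a uniform mark, a uniform vector $\xi\in\{0,1\}^Q$ and a coin for each state, all independent and shared by the copies. Every copy takes the drawn mark. For each $\alpha\in Q$, it then computes the transition from $(z,\alpha)$ using its own neighboring marks. If the transition halts, bit $\alpha$ of $z$ becomes $\xi_\alpha$. If it leads to $(z',\alpha')$, this bit becomes $\xi_\alpha$ plus bit $\alpha'$ of $z'$, modulo 2.

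The new spin is uniform whatever the neighbors are. Hence this is an identity coupling for the free system. It is translation invariant when $\mathcal W$ is homogeneous.

*The upper bound.* Fix $\Psi$ and $\tau$, and let $n=|\Psi|$. Extend the independent sequence of update choices to all integer times. The *ideal mark* of $w\in\Psi$ at time $t$ is the mark drawn at its latest update up to time $t$. On $\partial\Psi$ the ideal marks are those of $\tau$.

Define the *trace* of $(z,\alpha)\in\Psi\times Q$ from time $t$ as follows. Go back to the latest update of $z$, and make the transition from $(z,\alpha)$ using that update's coin and the ideal marks. Continue backward from the resulting pair in the same way. The trace ends when the automaton halts or steps onto $\partial\Psi$. Its *duration* is the number of Glauber steps it has gone back.

In backward time the updated sites and the coins are independent, and the ideal mark of $w$ is resampled uniformly whenever we pass an update of $w$. So the site, the state and the ideal marks together form a Markov chain.

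We bound the expected duration from an arbitrary state of this chain. All bases lie in one coset $o+L\mathbb Z^d$, with $o\in\{0,\dots,L-1\}^d$. Let $A$ be the set of $x$ such that $o+Lx\in\Psi$ and no store of $o+Lx$ lies in $\Psi$. Then $|A|\le n$. Let $\lambda\{x,x+u\}$ be the mark that $\tau$ gives to $s(o+Lx,u)$, whenever this site is in $\partial\Psi$ and the mark is not $\bot$. Define $\lambda$ arbitrarily on the other links.

A round based at $o+Lx$ with $x\in A$ either ends the trace or performs a move of $\mathcal W$ under $\lambda$. Any other round with base in $\Psi$ has a store $w\in\Psi$. Suppose that such a round reaches the site $z$ from which $w$ is to be read. With conditional probability $1/2$ we pass an update of $w$ before reaching an update of $z$, and the mark read is then fresh. Hence the round ends the trace with conditional probability at least $\delta=1/(2|\Sigma|+2)$.

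By Lemma 3.2, the expected number of rounds, including an initial partial one, is at most $1+(\ell_{\mathcal W}(n)+1)/\delta$. A round has boundedly many transitions, and the wait for each has conditional mean $n$. The expected duration is therefore at most an integer $t_*=O(n(\ell_{\mathcal W}(n)+1))$. By Markov's inequality and the Markov property, the duration exceeds $2jt_*$ with probability at most $2^{-j}$.

Let $t_0=\lceil n\log(8n)\rceil$ and $t_1=2t_*\lceil\log_2(8n|Q|)\rceil$. With probability at least $3/4$, every site is updated during $[1,t_0]$ and all $n|Q|$ traces from time $t_0+t_1$ have duration at most $t_1$. On this event both copies carry the ideal marks from time $t_0$ on. The difference between their bits is then constant along each trace and vanishes at its end, so the copies agree at time $t_0+t_1$. Thus $T(\Psi,\tau)\le t_0+t_1$, which proves the upper bound.

*The lower bound.* Fix $\lambda$, $A$ and $x_0\in A$. Let $\Psi$ be the union of all the paths in steps 1 and 3 with base in $LA$, so that $|\Psi|\le C|A|$. This set lies in the grid of the origin, so the stores of these bases lie in $\partial\Psi$. Distinct links have distinct stores, and we choose $\tau$ so that the marks of the stores represent $\lambda$. Let all bits of $X_0$ be $0$ and all bits of $Y_0$ be $1$.

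Consider the trace that begins a round at $Lx_0$. It reads only boundary marks, which are common to both copies. It follows $\mathcal W$ as long as the walker stays in $A$, making at least one transition per visit. Its duration $\Delta$ therefore has mean at least $|\Psi|$ times the expected lifetime in $A$.

The law of $\Delta$ does not depend on the time $t$ from which the trace starts, and $\Delta>t$ implies $X_t\ne Y_t$. By (1),
$$\mathrm E\,\Delta\le\sum_{t\ge0}\Pr(X_t\ne Y_t)\le T(\Psi,\tau)\sum_{j\ge0}e^{-j}\le2\,T(\Psi,\tau).$$
Dividing by $|\Psi|$ and taking suprema completes the proof. ■

## 5 From One Scale to the Next

We now build a walker that imitates another on a scale of order $m$. Each imitated step takes expected time of order $2^h$, and it is likely to fail unless order $m^d$ sites are available for it.

**Lemma 5.1.** *There are constants $C$ and $m_*$, depending only on $d$, with the following property. Let $m\ge m_*$ be a power of two and let $h$ be an integer with $\log_2m\le h\le m$. Consider the inequalities, for all $n\ge0$,*
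$$\ell_{\mathcal W}(n)+1\le C2^h\bigl(\ell_{\mathcal W'}(4n/m^d)+1\bigr),\tag{2}$$
$$\ell_{\mathcal W}(Km^dn)\ge2^h\,\ell_{\mathcal W'}(n).\tag{3}$$

*(a) Some homogeneous walker $\mathcal W$ satisfies both with $\mathcal W'=\mathcal W$.*

*(b) For every blind walker $\mathcal W'$, some blind walker $\mathcal W$ satisfies both.*

The plan is to define a class of programmable walkers whose moves are all computed by one decision tree. We then place the tree in a periodic flowchart, draw the flowchart in $\mathbb Z^d$, and use the drawing as the program.

### 5.1 Programs

For an integer $J$, a *test* is one of the formal symbols $\mathrm{shift}_u$, with $u\in\mathcal U\cup\{0\}$, or $\mathrm{bit}_j$, with $1\le j\le J$. An *instruction* is a tuple $(E,R,w,w',F_0,F_1)$. Here $E\subseteq\mathcal U$, $R$ is a test, $w,w'\in\mathcal U$, and $F_0,F_1\subseteq\mathcal U$ have size at most two. The number of instructions grows linearly in $J$. We can therefore fix $J=J(d)$ and an injective encoding of the instructions by strings of $J$ bits.

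Let $M$ be a positive integer and $G=(\mathbb Z/M\mathbb Z)^d$. A *program* is any map $I$ from $G$ to instructions. Given $I$, we interpret the tests as relations on $G$:

- $\mathrm{shift}_u(p,p')$ holds if $p'=p+u$;
- $\mathrm{bit}_j(p,p')$ holds if the $j$th bit of the code of $I(p)$ is $1$.

The homogeneous walker $\mathcal W_I$ has color set $G\times G$. At $x$, write $(a_u,p_u)$ for the color of $\{x,x+u\}$, and call $p_u$ the *value* of this link. The move set is determined as follows.

1. Check that there is $c\in G$ with $a_u=c$ for all $u\in\mathcal U^+$ and $a_u=c+u$ for all other $u$. If there is none, stop. Otherwise call $c$ the *address* of $x$, and let $I(c)=(E,R,w,w',F_0,F_1)$.
2. Check that the values $p_u$ with $u\in E$ are all equal. If they are not, stop.
3. Use the move set $F_1$ if $R(p_w,p_{w'})$ holds, and $F_0$ otherwise.

If $x$ has address $c$ and $x+u$ also passes the first check, then their common link forces the address of $x+u$ to be $c+u$.

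Call the $2|\mathcal U|$ symbols $a_u,p_u$ *registers*. The procedure above is carried out by a finite binary decision tree $\mathcal D$. Each internal node, or *query*, applies a test to two registers, and each leaf is labeled by a move set.

To construct $\mathcal D$, fix $u_0\in\mathcal U^+$. The first check consists of shift tests comparing $a_{u_0}$ with the other $a_u$. Next, the queries $\mathrm{bit}_j(a_{u_0},a_{u_0})$ identify the instruction. On the branch belonging to a given instruction, the second check consists of $\mathrm{shift}_0$ tests, and the last query is $R(p_w,p_{w'})$. Failed checks and invalid codes lead to leaves labeled $\emptyset$.

The essential point is that *the labeled tree $\mathcal D$ depends only on $d$*, and not on $M$ or $I$. Note also that every subset of $\mathcal U$ of size at most two labels some leaf.

### 5.2 The Engine

The *engine* is a directed graph with an entrance, called the *start node*, and an exit. It is traversed by tossing a fair coin at each node with two outgoing arcs. Its nodes have positions in $\{0,\dots,m-1\}^d$, and the ends of each arc have equal or adjacent positions. It consists of a delay followed by a fan.

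*The delay.* The start node is at the origin and leads to $g_1$. For $1\le i\le h$ there are nodes $g_i$ and $g_i'$ at $(i-1)e_1$, with arcs $g_i\to g_{i+1}$, $g_i\to g_i'$ and $g_i'\to g_{i-1}'$. Here $g_0'$ means $g_1$, and $g_{h+1}$ is the first node of a path that returns along the axis to the origin and enters the fan.

Leaving the delay requires $h$ consecutive heads, which takes $2^{h+1}-2$ tosses on average. Each return to $g_1$ takes as many steps as the failed attempt before it. So a full passage has expected length at least $2^h$, and the expected remaining time from any node is $O(2^h)$.

*The fan.* Write positions as $(y,j)$, where $y\in\{0,\dots,m-1\}^{d-1}$ and $j$ is the height. The fan begins at the origin. Let $k=(d-1)\log_2m$.

At heights $0,\dots,k-1$, coins choose the $k$ binary digits of $y$, one coordinate after another, with the most significant digit first. For a digit $0$ the path moves up. For a digit $1$ of weight $2^i$ it moves $2^i$ steps in the relevant coordinate and then up. The horizontal segments at a given height are disjoint.

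The path then climbs straight to height $m-1$. There it returns to $y=0$ by repeatedly decreasing the first nonzero coordinate of $y$, with one node at each position of that height. A single separate path then descends to the exit, which is at the origin.

Each position carries at most six engine nodes, and every path through the fan has length $O(m)$. For large $m$, the $m^{d-1}$ columns between heights $k$ and $m-2$ have at least $m/2$ nodes each, and a uniformly random one is traversed. A set of fewer than $m^d/4$ nodes contains fewer than half of the columns. Hence:

$(*)$ *Given any set of fewer than $m^d/4$ nodes, a passage through the engine visits a node outside that set with probability at least $1/2$.*

### 5.3 The Flowchart

The *flowchart* is a $\mathbb Z^d$-periodic graph with directed *arcs* and undirected *contacts*. For each $Z\in\mathbb Z^d$ it has a *block* consisting of four parts.

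1. An engine.
2. For each register, a directed path called its *bus*. The first node of the bus is its *port*. The other nodes are *taps*, one for each occurrence of the register as an argument in $\mathcal D$.
3. A copy of $\mathcal D$, directed away from the root. Each query has a contact with each of its two taps.
4. A directed path leading to the start node, called the *collector*. It has one node for each pair $(f,u)$, where $f$ is a leaf of $\mathcal D$ and $u$ belongs to the label of $f$.

Further arcs, which belong to no bus, join the engine, the buses and the root of $\mathcal D$ in series. Different blocks are connected in two ways.

- Leaf $f$ of block $Z$ has an arc to the collector node $(f,u)$ of block $Z+u$, for each $u$ in its label.
- The ports of $a_u$ and $p_u$ in block $Z$ have contacts with the ports of $a_{-u}$ and $p_{-u}$, respectively, in block $Z+u$.

We allow arcs, but not contacts, to be subdivided. New nodes belong to the block of the arc's tail, and a subdivided bus arc remains part of its bus.

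**Lemma 5.2.** *Let $m$ be sufficiently large in terms of $d$, and put $M=Km$. After a periodic subdivision of the arcs outside the engines, there is an injective map $\varphi$ from the nodes to $\mathbb Z^d$ such that:*

- *translating a node by $Z$ translates its image by $MZ$;*
- *every arc and every contact is mapped to a link;*
- *each block has at most $Km^d$ nodes, of which $O_d(m)$ lie outside its engine.*

**Proof:** We first find a drawing whose congestion does not depend on the size of $\mathcal D$, and then separate coinciding nodes.

A *cluster* is an engine, or a connected component of the graph formed by the remaining nodes and the contacts. A cluster of the second kind has at most three nodes, each incident to at most three arcs. So every cluster meets at most nine arcs outside the engines.

Choose one cluster from each translation class, and say that its translate by $Z$ *lies over* $Z$. By subdividing arcs, and choosing representatives for the new one-node clusters suitably, we may assume that each arc joins clusters lying over points at $\ell_\infty$ distance at most one. The number $N$ of classes depends only on $d$. Number them $0,\dots,N-1$, with the engines as class $0$, and assume $m\ge N$.

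Place the engine over $Z$ as in Sect. 5.2, translated by $mZ$. Its entrance and exit are then at $mZ$. For $i\ge1$, place all nodes of the cluster of class $i$ over $Z$ at $mZ+(i,\dots,i)$. Route each remaining arc along the lattice path that corrects the coordinates in the order $1,\dots,d$, and subdivide it at each intermediate point. This adds $O_d(m)$ nodes per block.

Now reduce positions modulo $m$, and count nodes and arcs up to translation. Each straight segment has length less than $2m$, so it covers any point at most twice. Each coordinate that is constant along a segment equals the class number of one end of its arc. Given a point $z$ and a direction $j$, choose $j'\ne j$, which is possible because $d\ge2$. A segment through $z$ in direction $j$ must belong to one of the at most nine arcs that meet class $z_{j'}$. Hence $z$ carries at most $18d+3+6\le K$ nodes.

Give the nodes at each point of $(\mathbb Z/m\mathbb Z)^d$ distinct indices in $\{0,\dots,K-1\}$. Let $\varphi$ send a node with position $z\in\mathbb Z^d$ and index $r$ to $Kz+re_1$. This map is injective and has the required periodicity. The ends of an arc or contact have distinct images at $\ell_\infty$ distance less than $2K$. Finally, a block contains one node from each translation class, and so has at most $Km^d$ nodes. ■

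### 5.4 The Simulation

**Proof of Lemma 5.1:** Identify nodes with their images under $\varphi$. We begin with part (a).

Each $c\in G$ is the residue of at most one translation class of nodes. If there is none, let $I(c)$ have $F_0=F_1=\emptyset$. Otherwise take a node $\nu$ in the class and define $I(c)$ as follows.

- If $\nu$ lies on a bus, $E$ consists of the directions from $\nu$ along its bus arcs, incoming and outgoing, and along its contact if it has one. Otherwise $E=\emptyset$.
- If $\nu$ is a query, $R$ is its test, and $w,w'$ point to the taps of its first and second arguments. The sets $F_1$ and $F_0$ are the singletons containing the directions of its true and false arcs.
- If $\nu$ is not a query, $F_0=F_1$ is the set of directions of its outgoing arcs, and $R,w,w'$ are arbitrary.

Let $\mathcal W=\mathcal W'=\mathcal W_I$. The definition is not circular, since the tree, the flowchart and the drawing were all fixed before $I$.

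*Proof of (2).* Fix $\lambda$, $x_0$ and $A$ with $|A|\le n$, and end the run when it leaves $A$. If $x_0$ fails the address check, the lifetime is at most one. Otherwise, by homogeneity, we may translate $\lambda$, $A$ and $x_0$ together so that the address of $x_0$ is $x_0\bmod M$. Every visited site that passes the address check then has address equal to its position modulo $M$. Consequently the run follows the arcs of the flowchart until it ends.

Define a coloring $\lambda'$ by letting $\lambda'\{Z,Z+u\}$ be the pair of values, under $\lambda$, of the contacts at the ports of $a_u$ and $p_u$ in block $Z$. Block $Z+u$ shares these two contacts, so $\lambda'$ is well defined.

Suppose that the run goes from the start node of block $Z$ to the root of its tree. It has then passed the equality check at every node of every bus of that block. So the contact at each tap has the same value as the contact at the corresponding port. The queries therefore evaluate $\mathcal D$ on the colors that $\lambda'$ gives to the links at $Z$. If the run reaches a leaf, its label is the move set of $\mathcal W'$ at $Z$.

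Let $Z_0,Z_1,\dots$ be the blocks of the successive start nodes visited. We have shown that this is a run of $\mathcal W'$ under $\lambda'$, possibly ended early. No consistency of $\lambda$ away from the visited sites was needed.

Let $A'$ be the set of $Z$ whose block has at least $m^d/4$ nodes in $A$. Then $|A'|\le4n/m^d$. By $(*)$, a term $Z_i\notin A'$ is the last one with conditional probability at least $1/2$. Lemma 3.2 bounds the expected number of terms by $2(\ell_{\mathcal W'}(4n/m^d)+1)$.

From any node, the conditional expected time until the next start node, or the end of the run, is $O_d(2^h+m)=O_d(2^h)$. Applying this to the initial part of the run and after each visit to a start node gives (2).

*Proof of (3).* Fix a coloring $\lambda'$, a set $A'$ with $|A'|\le n$, and $Z_0\in A'$. Define $\lambda$ as follows. For $u\in\mathcal U^+$, the first component of $\lambda\{x,x+u\}$ is $x\bmod M$. For each bus of block $Z$, all its arcs and all the contacts at its nodes get the value that $\lambda'$ assigns to its register at $Z$. Only the contacts between ports receive two assignments, and these agree. All other values are arbitrary.

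Let $A$ consist of the nodes of the blocks indexed by $A'$, so that $|A|\le Km^dn$. Run $\mathcal W$ from the start node of block $Z_0$. No address or equality check fails, so the blocks visited form a complete run of $\mathcal W'$ under $\lambda'$. For each index counted in the lifetime of that run in $A'$, the walker makes a full passage through a delay before leaving $A$. Each passage has conditional expected length at least $2^h$. This proves (3), and with it part (a).

For part (b) we use the same drawing without colors. In block $Z$, choose a leaf labeled by the move set of $\mathcal W'$ at $Z$. Keep one outgoing arc at each query, in such a way that the root leads to this leaf. Let $\mathcal W$ follow the remaining arcs and stop at sites that are not nodes. The start nodes visited again form a run of $\mathcal W'$, and the two counting arguments above apply unchanged. ■

## 6 Realizing the Exponents

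Fix $\theta\ge1/d$. For a power of two $m$, put $h=\lceil\theta d\log_2m\rceil$. Then
$$m\le m^{\theta d}\le2^h\le2m^{\theta d},$$
and Lemma 5.1 applies when $m$ is large. Throughout this section $C\ge1$ is the constant of that lemma, which does not depend on $m$.

**Proof of Theorem 2.2:** Take the walker of Lemma 5.1(a). Iterate (2) until the argument falls below $1$, and iterate (3) starting from $\ell_{\mathcal W}(1)\ge1$. For $n\ge1$ this gives
$$\bigl(m^{\theta d}\bigr)^{\lfloor\log n/\log(Km^d)\rfloor}\le\ell_{\mathcal W}(n)\le\bigl(2Cm^{\theta d}\bigr)^{1+\log n/\log(m^d/4)}.$$
The exponents of $n$ on the two sides are
$$\frac{\theta d\log m}{d\log m+\log K}\qquad\text{and}\qquad\frac{\theta d\log m+\log(2C)}{d\log m-\log4}.$$
Both tend to $\theta$ as $m\to\infty$. Choose $m$ so that both are within $\varepsilon/2$ of $\theta$, and apply Lemma 4.1. ■

**Proof of Theorem 2.3:** We let the scale factor grow from level to level, as in [3], so that the constant lost at each level becomes negligible. Let $m_j=2^jm_0$, where $m_0$ is a sufficiently large power of two, and put $P_k=\prod_{j<k}m_j^d$.

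Let $\mathcal W_{k,k}$ be the blind walker that stops everywhere. For $j=k-1,\dots,0$, obtain $\mathcal W_{j,k}$ from $\mathcal W_{j+1,k}$ by Lemma 5.1(b) with $m=m_j$. By (3), there is a set $A_k$ of at most $K^kP_k$ sites in which $\mathcal W_{0,k}$ has expected lifetime at least $P_k^\theta/2$ from some starting point. Applying (2) a total of $\min(k,k')$ times gives, for all $k$ and $k'$,
$$\ell_{\mathcal W_{0,k'}}(n)\le2(2C)^kP_k^\theta\qquad\text{whenever }n<4^{-k}P_k.$$

Translate the sets $A_k$, together with their walkers, so that their mutual $\ell_\infty$ distances exceed $2K$. Let the blind walker $\mathcal W$ act as $\mathcal W_{0,k}$ on $A_k$ and stop elsewhere. A run starting in $A_k$ is an initial segment of a run of $\mathcal W_{0,k}$. Hence
$$\ell_{\mathcal W}(K^kP_k)\ge\tfrac12P_k^\theta,\qquad \ell_{\mathcal W}(n)\le2(2C)^kP_k^\theta\quad\text{for }n<4^{-k}P_k.$$

For large $n$, use the largest $k$ with $K^kP_k\le n$ in the first bound, and the smallest $k$ with $n<4^{-k}P_k$ in the second. Since $\log P_k=\Theta(k^2)$ and $\log(P_{k+1}/P_k)=O(k)$, both choices satisfy $k=O(\sqrt{\log n})$ and $|\log P_k-\log n|=O(k)$. Thus $|\log\ell_{\mathcal W}(n)-\theta\log n|=O(\sqrt{\log n})$.

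Lemma 4.1 transfers this estimate to $S(n)$. Since $\mathcal W$ is blind, the number of spins depends only on $d$. ■

## 7 From Fast Coupling to Optimal Mixing

**Proof of Theorem 2.4:** We follow the doubling argument of [4, Theorem 5.2] with one change. The union bounds are taken over cubes whose side equals the number of sweeps, so they have only a bounded number of terms.

Fix $\Psi$ and $\tau$, and let $n=|\Psi|$. Let $\rho(k)$ be the largest probability, over initial pairs and over cubes $B$ of side $k$, that the two copies differ on $B\cap\Psi$ at time $kn$. Put $a=\lceil2de^2\rceil$ and $H=(4a+2)^d$. Let $B^+$ be the cube of side $(2a+1)k$ concentric with $B$.

At time $kn$ the copies differ on $B^+$ with probability at most $(2a+1)^d\rho(k)$. If they do, their conditional probability of differing on $B$ at time $2kn$ is at most $\rho(k)$. If they do not, it is at most $4k^de^{-ak}$, by Lemma 3.1. A cube of side $2k$ is a union of $2^d$ cubes of side $k$, so
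$$\rho(2k)\le H\rho(k)^2+4(2k)^de^{-ak}\le H\rho(k)^2+\frac{e^{-2k}}{4H}\tag{4}$$
for all $k$ that are large in terms of $d$.

To start the recursion, take $k_0=\lfloor n_0^{1/d}/(2a+1)\rfloor$ and a cube $B$ of side $k_0$ that meets $\Psi$. Let $\Lambda=B^+\cap\Psi$, so that $|\Lambda|\le n_0$. Introduce two auxiliary copies that start from $X_0$ and $Y_0$ on $\Lambda$ and are frozen to a common configuration on $\Psi\setminus\Lambda$. By Lemma 3.1, each differs on $B$ from its original at time $k_0n$ with probability at most $4k_0^de^{-ak_0}$.

By the Chernoff bound, at least $k_0|\Lambda|/2$ of the first $k_0n$ updates fall in $\Lambda$, except with probability at most $e^{-k_0/8}$. The coupling time on $\Lambda$ is at most $S(n_0)|\Lambda|$, so (1) gives
$$\rho(k_0)\le8k_0^de^{-ak_0}+e^{-k_0/8}+\exp\Bigl(-\Bigl\lfloor\frac{k_0}{2S(n_0)}\Bigr\rfloor\Bigr).$$
If $c_d$ is small enough and $n_d$ large enough, the right side is at most $1/(2eH)$, and (4) holds for all $k\ge k_0$. Induction then yields $\rho(2^jk_0)\le e^{-2^j}/(2H)$ for all $j\ge0$.

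Given $k\ge k_0$, choose $j$ with $2^jk_0\le k<2^{j+1}k_0$. Since agreement on all of $\Psi$ persists,
$$\Pr(X_{kn}\ne Y_{kn})\le n\,\rho(2^jk_0)\le n\,e^{-k/(2k_0)}.$$
For $k<k_0$ the same bound holds trivially with an extra factor $e$. This is optimal mixing. ■

**Remark:** Two finer questions remain open for $d\ge2$. We do not know whether some identity coupling has $S(n)=\Theta(n^{1/d})$, or whether a single translation-invariant coupling has exponent exactly $1/d$.

## References

[1] M. Aizenman and R. Holley, Rapid convergence to equilibrium of stochastic Ising models in the Dobrushin Shlosman regime, in: *Percolation Theory and Ergodic Theory of Infinite Particle Systems*, 1-11, Springer, New York (1987).

[2] A. Anshu, Improved local spectral gap thresholds for lattices of finite dimension, arXiv:1909.01516 (2019).

[3] B. Durand, A. Romashchenko and A. Shen, Fixed-point tile sets and their applications, *J. Comput. System Sci.* **78**, 731-764 (2012).

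[4] M. Dyer, A. Sinclair, E. Vigoda and D. Weitz, Mixing in time and space for lattice spin systems: a combinatorial view, *Random Structures and Algorithms* **24**, 461-479 (2004).

[5] P. Gács, Reliable computation with cellular automata, *J. Comput. System Sci.* **32**, 15-78 (1986).

[6] D. Gosset and E. Mozgunov, Local gap threshold for frustration-free spin systems, *J. Math. Phys.* **57**, 091901 (2016).

[7] H. Hinrichsen and E. Domany, Damage spreading in the Ising model, *Phys. Rev. E* **56**, 94-98 (1997).

[8] R. Holley, Possible rates of convergence in finite range, attractive spin systems, *Contemp. Math.* **41**, 215-234 (1985).

[9] R. Holley and T.M. Liggett, Ergodic theorems for weakly interacting infinite systems and the voter model, *Annals of Probability* **3**, 643-663 (1975).

[10] J. Kari, Reversibility and surjectivity problems of cellular automata, *J. Comput. System Sci.* **48**, 149-182 (1994).

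[11] T.J. Laakso, Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\mathbb R^n$, *Bull. London Math. Soc.* **34**, 667-676 (2002).

[12] M. Lemm and A. Lucia, On the critical finite-size gap scaling for frustration-free Hamiltonians, arXiv:2409.09685 (2024).

[13] F. Martinelli, Lectures on Glauber dynamics for discrete spin models, *Lectures on Probability Theory and Statistics (Saint-Flour, 1997)*, Lecture Notes in Math. **1717**, 93-191, Springer, Berlin (1999).

[14] R. Masaoka, T. Soejima and H. Watanabe, Rigorous lower bound of the dynamical critical exponent of the Ising model, arXiv:2502.09908 (2025).
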